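\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mat{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\z}{\mat{z}}
\newcommand{\one}[1]{\mat{1}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sq}[1]{\lVert #1\rVert^2}
\newcommand{\vopt}{\mat{v}_{\mathrm{opt}}}
\newcommand{\errF}{\mathrm{err}_{\F}(\E)}
\newcommand{\errS}{\mathrm{err}_{S}(\E)}

\begin{document}

\title{Optimal Decoding of Block-Design Gradient Codes
Without Matrix Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
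\maketitle

\begin{abstract}
A gradient code lets a server estimate a sum of gradients when some of
its workers, the \emph{stragglers}, do not respond. Kadhe, Koyluoglu,
and Ramchandran proved that for a code built from a symmetric balanced
incomplete block design (BIBD), it is optimal to give all responding
workers the same weight. They also found the exact error, which is the
same for all straggler sets of a given size. Their proof shows that a
Gram matrix is nonsingular, inverts it, and evaluates a quadratic form.

In this note, we prove the full theorem without these three steps. One
inner product shows that the residual is orthogonal to the column of
each responding worker. Optimality follows by Pythagoras' theorem, and
the error is the sum of the entries of the residual. The same argument
proves the companion theorems on dual and affine resolvable designs. In
the affine case it reduces the error formula from a double sum to a
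single fraction, from which the worst straggler sets can be read off.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the gradient of a loss function is computed on many machines, a few
slow ones can delay every step of training. Gradient coding, introduced
in~\cite{Tandon}, gives each part of the data to several workers so that
the server need not wait for all of them. Approximate gradient
codes~\cite{Raviv,Charles} use less redundancy and return only an
estimate of the gradient. Their best decoder solves a least squares
problem that changes with the set of stragglers, and this makes the
worst-case error hard to determine.

In~\cite{KKR}, Kadhe, Koyluoglu, and Ramchandran solved this problem
exactly for codes built from block designs. Their main result,
\cite[Theorem~1]{KKR}, gives the optimal decoder and the error for
symmetric BIBDs. Their Theorems~2 and~3 do the same for duals of BIBDs
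and for affine resolvable BIBDs. The proof of the main result writes the
decoder as a pseudoinverse, finds the eigenvalues of a Gram matrix to
show that it is nonsingular, inverts it by a rank-one update
formula~\cite{Miller}, and substitutes the outcome into the squared
error. The affine case needs a separate rank argument and two levels of
inversion.

In~\cite[Lemma~5]{SW}, Sakorikar and Wang extended the main result to
regular binary codes in which any two workers have the same overlap,
with a proof that they describe as essentially that of~\cite{KKR}. We
know of no simpler proof in the literature. Among recent works,
\cite{JZW} quotes the error formula as a benchmark, and \cite{MR}
studies a communication-efficient generalization, again expressing the
error through an inverse Gram matrix.

Our tools are standard. The orthogonality principle for least squares is
textbook material, and Glasgow and Wootters~\cite{GW} used it to describe
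optimal decoding for codes built from graphs. Constant decoding vectors
were used for upper bounds on the error in~\cite{Raviv,Charles}
and~\cite[Theorem~2]{SW}. Summing the intersections of one set with all
sets of a family is the key count in Corr\'adi's lemma
(see~\cite[Chapter~2]{Jukna}), whose bound is the fraction
in~\eqref{eq:err} below.

{\bf Our Contributions:} We prove \cite[Theorem~1]{KKR} by computing two
inner products, \eqref{eq:orth} and~\eqref{eq:sum}. No rank, eigenvalue,
inverse, or pseudoinverse is needed, and no quadratic form is expanded.
The same two inner products prove \cite[Theorems~2 and~3]{KKR}. The only
input from design theory is a classical fact on block intersections. It
is quoted in~\cite{KKR}; we include its proof, so that nothing here
depends on a cited result.

The codes and the three theorems belong to~\cite{KKR}, and what we add is
the shorter argument. As by-products, we simplify the affine error
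formula, correct a misprint in it, and maximize it over straggler sets.
The separate spectral bounds of~\cite[Section~VI]{KKR} are not considered.

\section{Framework}
\label{sec:framework}

{\bf Notation:} We write $[n]=\{1,\ldots,n\}$, and $\one{n}$ for the
all-ones vector in $\mathbb{R}^n$. Inner products and norms are
Euclidean. Column $j$ of a matrix $\E$ is $\E_j$, and $\E_{\F}$ consists
of the columns with indices in $\F$.

The data are split into $K$ parts, and the server wants the sum of the
corresponding gradients $\mat{g}_1,\ldots,\mat{g}_K$. A gradient code for
$N$ workers is an encoding matrix $\E\in\mathbb{R}^{K\times N}$. Up to a
common scale factor, worker $j$ returns $\sum_i\E_{i,j}\mat{g}_i$.

Suppose that $S<N$ workers straggle. Let $\F\subseteq[N]$ be the set of
the other $N-S$ workers, whom we call \emph{survivors}. If the server
combines their messages with weights $\mat{v}$, the coefficient of
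$\mat{g}_i$ is the $i$-th entry of $\E_{\F}\mat{v}$. We call
$\one{K}-\E_{\F}\mat{v}$ the \emph{residual} of $\mat{v}$.

\begin{definition}
(cf.~\cite{Charles,KKR}) The \emph{approximation error} and the
\emph{worst-case approximation error} are
\begin{align*}
\errF&=\min_{\mat{v}\in\mathbb{R}^{N-S}}\sq{\one{K}-\E_{\F}\mat{v}},\\
\errS&=\max_{|\F|=N-S}\errF .
\end{align*}
A minimizer in the first line is an \emph{optimal decoding vector}.
\end{definition}

\section{Preliminaries on Block Designs}
\label{sec:designs}

Our terminology is that of~\cite{Stinson}.

\begin{definition}
A $(v,b,k,r,\lambda)$-\emph{BIBD} is a family of $b$ nonempty $k$-element
subsets, or \emph{blocks}, of a set of $v$ points, which covers each
point $r$ times and each pair of distinct points $\lambda$ times. Its
\emph{incidence matrix} $\mat{M}$ has the indicator vectors of the blocks
as columns. The design with incidence matrix $\mat{M}^T$ is its
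\emph{dual}.
\end{definition}

\begin{definition}
A BIBD is \emph{symmetric} if $b=v$. It is \emph{affine resolvable} if
$r=k+\lambda$ and its blocks are divided into $r$ \emph{parallel
classes}, each of which partitions the points.
\end{definition}

\begin{lemma}
\label{lem:meet}
(cf.~\cite{Ryser,Bose})
\begin{enumerate}
\item In a symmetric BIBD, two distinct blocks have exactly $\lambda$
common points.
\item In an affine resolvable BIBD, two blocks in different classes have
exactly $\mu:=k^2/v$ common points.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:meet} for the classical double count.
\end{IEEEproof}

\section{Decoding Gradient Codes from BIBDs}
\label{sec:codes}

\begin{construction}
\label{con:code}
(From~\cite{KKR}.) Let $\E$ be the incidence matrix of a design, so that
points are data parts and blocks are workers. Write $L$ for the number of
ones in each column and $R$ for the number in each row.
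\end{construction}

\subsection{Codes from Symmetric BIBDs}

Here $N=K=v$ and $L=k$. By Lemma~\ref{lem:meet},
\begin{equation}
\label{eq:ips}
\ip{\E_j}{\one{K}}=\ip{\E_j}{\E_j}=L,\quad
\ip{\E_i}{\E_j}=\lambda\ \ (i\ne j).
\end{equation}

\begin{theorem}
\label{thm:main}
(\cite[Theorem~1]{KKR}.) Let $\E$ come from a symmetric BIBD by
Construction~\ref{con:code}, and let $0\le S<N$.
\begin{enumerate}
\item For every $\F$ of size $N-S$, the vector
\begin{equation}
\label{eq:vopt}
\vopt=c\,\one{N-S},\qquad c=\frac{L}{L+\lambda(N-S-1)},
\end{equation}
is an optimal decoding vector.
\item For every such $\F$,
\begin{equation}
\label{eq:err}
\errF=\errS=K-\frac{L^2(N-S)}{L+\lambda(N-S-1)}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\z=\one{K}-c\sum_{i\in\F}\E_i$ be the residual of $\vopt$. For each
$j\in\F$, \eqref{eq:ips} gives
\begin{equation}
\label{eq:orth}
\ip{\E_j}{\z}=L-c\bigl(L+\lambda(N-S-1)\bigr)=0.
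\end{equation}
So $\z$ is orthogonal to the span of the surviving columns. Every
residual has the form $\z+\mat{y}$ with $\mat{y}$ in this span, and
$\sq{\z+\mat{y}}=\sq{\z}+\sq{\mat{y}}$. Hence $\vopt$ is optimal. Since
$\one{K}-\z$ also lies in the span,
\begin{equation}
\label{eq:sum}
\sq{\z}=\ip{\one{K}}{\z}=K-cL(N-S).
\end{equation}
This value is the same for all $\F$, which proves~\eqref{eq:err}.
\end{IEEEproof}

\begin{remark}
\label{rem:general}
The constant $c$ need not be known beforehand, since \eqref{eq:orth}
determines it. The proof applies to every binary matrix that
satisfies~\eqref{eq:ips} with $L\ge1$, even if its columns are linearly
dependent. It therefore gives \cite[Lemma~5]{SW} as well, without the
assumptions there that $L>\lambda$ and that all rows have the same sum.
\end{remark}

\begin{example}
The Fano plane has $K=7$, $L=3$, and $\lambda=1$, so three survivors each
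get weight $c=3/5$. For the concurrent lines $123$, $145$, $167$, the
residual is $\frac15(-4,2,2,2,2,2,2)$. For the triangle $123$, $145$,
$246$, it is $\frac15(-1,-1,2,-1,2,2,5)$. Each residual sums to zero
along its surviving lines, and each has both sum and squared norm $8/5$.
\end{example}

\subsection{Codes from Dual Designs}

For the dual of a $(v,b,k,r,\lambda)$-BIBD we have $N=v$, $K=b$, and
$L=r$.

\begin{theorem}
\label{thm:dual}
(\cite[Theorem~2]{KKR}.) Both conclusions of Theorem~\ref{thm:main} hold
when $\E$ comes from the dual of a BIBD.
\end{theorem}
\begin{IEEEproof}
The columns of $\E$ are now indexed by the points of the BIBD, so
\eqref{eq:ips} holds by definition. The proof of Theorem~\ref{thm:main}
used nothing else.
\end{IEEEproof}

\subsection{Codes from Affine Resolvable Designs}

Here $K=v$, $L=k$, and $R=r$. The workers form $R$ classes of $q:=K/L$
workers each, so $N=qR$ and $L=\mu q$. Let $S_i$ be the number of
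stragglers in class $i$, and let $n_i=q-S_i$ be the number of
survivors.\footnote{Definition~5 of~\cite{KKR} prints the class size as
$N/L$. Theorem~3 there uses the correct value $K/L$.}

\begin{theorem}
\label{thm:affine}
(\cite[Theorem~3]{KKR}, in simplified form.) Let $\E$ come from an affine
resolvable BIBD by Construction~\ref{con:code}.
\begin{enumerate}
\item If some $S_i=0$, then weight $1$ on class $i$ and weight $0$
elsewhere is optimal, and $\errF=0$.
\item If all $S_i>0$, put $\sigma=\sum_{p=1}^{R}n_p/S_p$. It is optimal to
give each survivor in class $i$ the weight
\begin{equation}
\label{eq:ci}
c_i=\frac{q}{(1+\sigma)S_i},
\end{equation}
and the error is
\begin{equation}
\label{eq:err-affine}
\errF=\frac{K}{1+\sigma}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(Sketch) With weights proportional to $1/S_i$, the weighted sum of the
surviving columns again has the same inner product with each of them. The
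rest is as in Theorem~\ref{thm:main}. Appendix~\ref{app:affine} gives the
complete proof.
\end{IEEEproof}

\begin{remark}
\label{rem:match}
Since $L-\mu n_i=\mu S_i$, the weights~\eqref{eq:ci} equal
\[
\frac{L/(L-\mu n_i)}{1+\sum_{p}\mu n_p/(L-\mu n_p)},
\]
which is the form given in~\cite[Eq.~(7)]{KKR}. Expanding the squared
norm of the residual shows that \eqref{eq:err-affine} equals
\[
K+\sum_{i}Ln_ic_i(c_i-2)+\sum_{i}\sum_{p\ne i}\mu n_in_pc_ic_p .
\]
This is \cite[Eq.~(8)]{KKR}, except that the arXiv version prints an
extra factor $2$ before the first sum. To see that the factor is a
misprint, take the six pairs of a four-point set as blocks, with
$S_1=S_2=S_3=1$. Then $c_i=1/2$ and the error is $1$, whereas the printed
expression equals $-7/2$.
\end{remark}

\section{Worst-Case Adversarial Straggling}
\label{sec:adversarial}

In Theorems~\ref{thm:main} and~\ref{thm:dual}, it does not matter which
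workers straggle. In the affine case it does, and \eqref{eq:err-affine}
shows that an adversary should spread the stragglers evenly over the
classes.

\begin{proposition}
\label{prop:worst}
Let $\E$ be as in Theorem~\ref{thm:affine}. If $S<R$, then $\errS=0$. If
$R\le S<N$, write $S=aR+t$ with integers $a\ge1$ and $0\le t<R$. Then
\begin{equation}
\label{eq:worst}
\errS=\frac{K}{1-R+q\left(\frac{R-t}{a}+\frac{t}{a+1}\right)},
\end{equation}
and the maximum is attained exactly when every $S_i$ is $a$ or $a+1$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:worst}.
\end{IEEEproof}

\appendices

\section{Proof of Lemma~\ref{lem:meet}}
\label{app:meet}

We use the variance argument that goes back to Fisher~\cite{Fisher}.
Counting incidences gives $bk=vr$, and counting the pairs through a fixed
point gives $\lambda(v-1)=r(k-1)$. Fix a block $A$, and put
$x_B=|A\cap B|$ for each other block $B$. Every point of $A$ lies in
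$r-1$ other blocks, and every pair of points of $A$ lies in $\lambda-1$
other blocks. Hence
\begin{align*}
\textstyle\sum_B x_B&=k(r-1),\\
\textstyle\sum_B x_B(x_B-1)&=k(k-1)(\lambda-1).
\end{align*}

1) Here $r=k$, so $\sum x_B=k(k-1)=\lambda(v-1)$. Adding the two counts
gives $\sum x_B^2=\lambda k(k-1)=\lambda^2(v-1)$. The $v-1$ numbers $x_B$
have mean $\lambda$ and mean square $\lambda^2$, so they all equal
$\lambda$.

2) The other blocks in the class of $A$ contribute nothing, so we may sum
over the $m=(r-1)v/k$ blocks outside that class. Then
$\sum x_B=k(r-1)=\mu m$. Since $r=k+\lambda$, adding the two counts gives
$\sum x_B^2=k^2\lambda=\mu\lambda v$. Also
$\lambda v=r(k-1)+\lambda=k(r-1)=\mu m$. These $m$ numbers therefore have
mean $\mu$ and mean square $\mu^2$, so they all equal $\mu$.

\section{Proof of Theorem~\ref{thm:affine}}
\label{app:affine}

The columns of any one class add up to $\one{K}$, which proves the first
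part.

For the second part, let $\z$ be the residual of the
weights~\eqref{eq:ci}. The total weight is
$W=\sum_p n_pc_p=q\sigma/(1+\sigma)$, so $S_ic_i+W=q$ for every $i$. Let
$j$ be a survivor in class $i$. The column $\E_j$ has inner product $L$
with itself, $0$ with the other columns of its class, and $\mu$ with all
remaining columns, by Lemma~\ref{lem:meet}. Using $L-\mu n_i=\mu S_i$, we
get
\begin{align*}
\ip{\E_j}{\z}&=L-Lc_i-\mu(W-n_ic_i)\\
&=L-\mu(S_ic_i+W)=L-\mu q=0.
\end{align*}
As in the proof of Theorem~\ref{thm:main}, Pythagoras' theorem shows that
the weights are optimal, and
\[
\errF=\sq{\z}=\ip{\one{K}}{\z}=K-LW=\frac{K}{1+\sigma}.
\]

\section{Proof of Proposition~\ref{prop:worst}}
\label{app:worst}

If $S<R$, some class has no straggler and the error is zero. Now let
$R\le S<N$. By Theorem~\ref{thm:affine}, the error is positive exactly
when all $S_i\ge1$, and it then equals $K/(1-R+q\sum_i1/S_i)$. So we must
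minimize $\sum_i1/S_i$ over integers $1\le S_i\le q$ with sum $S$.

If $S_i\ge S_p+2$, moving one straggler from class $i$ to class $p$
respects these constraints and lowers the sum by
\[
\frac{1}{S_p(S_p+1)}-\frac{1}{S_i(S_i-1)}>0.
\]
Thus at a minimum any two of the $S_i$ differ by at most one, that is,
$t$ of them equal $a+1$ and the other $R-t$ equal $a$. Every such choice
gives the error~\eqref{eq:worst}.

\end{document}
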